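# Distributed Online Non-convex Optimization with Local Oracles: Tight Bounds on Composite Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang et al. (2022) introduced the composite regret, which charges networked agents for their losses and, with weight $c$, for their squared disagreement. In their algorithm DINOCO, each agent calls an offline optimization oracle for its own losses once per round. Their $O(\sqrt K)$ analysis for $K$ rounds is one-dimensional and uses an oracle for the whole network. We determine what local oracles can achieve. With $N$ agents, $Q\ge K$ calls per agent and dimension $n\ge4$, the minimax composite regret is
$$N\sqrt K+NK\min\{(NQ)^{-1/n},\ c\,(NQ)^{-2/n}\},$$
up to factors polynomial in $n$, the inverse spectral gap and logarithms. We also give tight rates for $n\le 3$. With DINOCO's weight and budget, $\tilde O(\sqrt K)$ regret is possible exactly when $n\le2$. With a constant weight, it is possible exactly when $n\le4$. The upper bound comes from a new algorithm that uses controlled disagreement to halve the effective dimension, without assuming smooth losses.

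## 1 Introduction

**Setting.** An offline optimization oracle makes online learning with non-convex Lipschitz losses efficient for a single learner. In a network, each agent has an oracle only for its own losses, while the benchmark minimizes their sum. We ask how much regret this mismatch forces.

**Prior work.** Agarwal et al. (2019) showed that follow-the-perturbed-leader (FTPL) has sublinear regret for non-convex Lipschitz losses with one oracle call per round. Suggala and Netrapalli (2020) improved the bound to $O(\sqrt K)$, with polynomial dependence on the dimension. If agents could optimize the sum of their losses, they could all play the FTPL decision and inherit this bound. Oracle lower bounds for a single learner include those of Hazan and Koren (2016), whose oracle does not accept perturbations, and Aggarwal (2026), for projection-free convex learning.

Jiang et al. (2022) defined the composite regret and proposed DINOCO, a distributed FTPL method with $c=\Theta(\sqrt K)$. The algorithm calls local oracles. Its analysis takes $n=1$ and replaces them with an *aggregate* oracle for the whole network.

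Other approaches do not exploit global optimization of the local losses. Sun and Hong (2018) prove lower bounds for finding stationary points with distributed first-order methods. One can also discretize the decision set (Kleinberg, 2004) and run a distributed bandit or experts algorithm (Jia et al., 2024; Qiu et al., 2026). On a fixed network, with one evaluation per agent and round, this gives regret $\tilde O(K^{1-1/(n+2)})$. The communication lower bound of Jia et al. for summed losses assumes bounded memory. We know of no earlier characterization of the regret attainable with local optimization oracles.

**Our contributions.**

- We prove a lower bound for every network and every randomized algorithm. It allows exact oracles, arbitrary regularizers and messages of unlimited length. It shows that the $O(\sqrt K)$ guarantee stated for DINOCO cannot extend to any dimension $n\ge3$, for DINOCO or any other algorithm with its weight and budget.
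- We propose Distributed Moreau-Envelope Sampling (DIMES). Like DINOCO, it minimizes sums of local losses plus a quadratic and a linear term. For $Q\ge K$ it matches the lower bound simultaneously in $K$, $Q$, $N$ and $c$, up to logarithms.
- The rates show that a constant disagreement weight halves the effective dimension. They also show that for $n\ge4$ the agents' budgets pool perfectly, whereas dimension three has additional regimes.

**Outline:** Section 2 defines the model. Section 3 gives the lower bound, Section 4 presents DIMES, and Section 5 concludes. The proofs are in the appendices.

*Table 1: Composite regret on a fixed network, in fixed dimension, with $\Theta(K)$ calls per agent.*

| Method | Oracle | $n$ | $c$ | Regret |
|---|---|---|---|---|
| FTPL | aggregate | any | any | $O(\sqrt K)$ |
| DINOCO, as stated | local, analyzed as aggregate | 1 | $\Theta(\sqrt K)$ | $O(\sqrt K)$ |
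| Discretized bandits | local values | any | any | $\tilde O(K^{1-1/(n+2)})$ |
| Minimax (ours) | local | any | $\Theta(\sqrt K)$ | $\tilde\Theta(K^{\max\{1/2,\,1-1/n\}})$ |
| Minimax (ours) | local | any | $\Theta(1)$ | $\tilde\Theta(K^{\max\{1/2,\,1-2/n\}})$ |

## 2 Preliminaries

### 2.1 Composite Regret

There are $N\ge2$ agents on a connected undirected graph of diameter $\Delta$. The mixing matrix $\Pi=(\pi_{ij})$ is symmetric and doubly stochastic, and its off-diagonal entries vanish outside the edges. Its second-largest eigenvalue is $\lambda\in[0,1)$. All norms are Euclidean.

In round $k\le K$, agent $i$ plays $x^i_k\in\mathcal X$ before gaining access to its loss $f^i_k$. For $c>0$, the composite loss and the static composite regret of Jiang et al. are
$$V_k(\mathbf x)=\sum_i f^i_k(x^i)+c\sum_{i,j}\pi_{ij}\|x^i-x^j\|^2,$$
$$\text{SC-regret}_K=\sum_kV_k(\mathbf x_k)-\min_{x\in\mathcal X}\sum_{k,i}f^i_k(x).$$

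**Assumption 1.** The decision set is $\mathcal X=[0,n^{-1/2}]^n$, the cube of diameter one.

**Assumption 2.** The losses are 1-Lipschitz and are fixed before play begins.

For a cube of diameter $D$ and $G$-Lipschitz losses, replace $c$ by $cD/G$ and multiply the regret by $GD$.

### 2.2 Local Oracles

**Definition 1.** In a *local oracle call* after round $k$, agent $i$ submits real numbers $a_1,\dots,a_k$ and a lower semicontinuous function $r:\mathcal X\to\mathbb R\cup\{\infty\}$ that is finite somewhere. It receives the minimum value and the lexicographically first minimizer of $\sum_{l\le k}a_lf^i_l+r$.

Evaluating a loss at a point is a special case. The losses are black boxes, accessible only through these calls, and each agent may make $Q\ge1$ calls in total. Between rounds, each agent exchanges one message of any length with each neighbor. It may make calls before and after the exchange. Other computation is free.

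Let $\mathcal R(K,Q)$ be the infimum over such randomized algorithms of the worst-case expected composite regret. Our rates are expressed through
$$\varphi(M)=\min\{M^{-1/n},\,cM^{-2/n}\},\qquad \varepsilon(P)=\max_{m\in[1,N]}\frac{\varphi(P/m)}{\sqrt m}. \tag{1}$$
Here $P$ is a network-wide budget, and $m$ represents the number of agents consulted about each location. The notation $\tilde O$ hides factors polynomial in $n$ and $\log(2NKQ)$. It hides no dependence on $c$ or $\Pi$.

## 3 Lower Bound for Non-convex Losses

We give each agent many wells of two depths. A local oracle easily finds wells that are deep for one agent, but only one well is unusually good for the network. This combines the hidden-bump construction of Nemirovski and Yudin (1983) with the hidden-bias construction of Auer et al. (2002). Two further points need proof: disagreement cannot offset the regret, and a global optimization call reveals only a constant number of depths.

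Let $\mathcal W\subset\mathcal X$ consist of $M$ points at mutual distances at least $4h$. Put
$$\psi=\min\{h,ch^2\},\qquad a=(1-\lambda)\psi/2.$$
Given a table $y\in\{0,1\}^{N\times\mathcal W}$, agent $i$ has in every round the 1-Lipschitz loss
$$f^i(x)=\min\Big\{0,\ \min_{v\in\mathcal W}\big(\|x-v\|-h-a\,y^i_v\big)\Big\}. \tag{2}$$

**Lemma 1.** *Suppose every column of $y$ has sum $Y$, except column $v_*$, whose sum is $Y+D$. For any $\mathbf x\in\mathcal X^N$, let $v_i$ be a point of $\mathcal W$ nearest to $x^i$. Then*
$$V(\mathbf x)-\sum_if^i(v_*)\ \ge\ \frac{aD}{N}\,\big|\{i:v_i\ne v_*\}\big|.$$

The agents must therefore locate $v_*$. Bounding their chance of doing so gives the first main result.

**Theorem 1.** *Under Assumptions 1 and 2, there is an absolute constant $\kappa>0$ such that, for every network and all $n,K,Q,c$,*
$$\mathcal R(K,Q)\ \ge\ \kappa N\big(\sqrt K+(1-\lambda)K\,\varepsilon(NQ)\big).$$
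*The second term is forced by losses that do not change over time.*

Appendix A contains the proof. DINOCO makes one optimization call and observes one loss value per round, so it fits the model with $Q=2K$. With its weight $c=\Theta(\sqrt K)$, its worst-case regret on any fixed network is $\Omega(K^{1-1/n})$, even with exact oracles. Allowing comparators in $\mathcal X^N$, as the analysis of DINOCO does, can only increase the regret.

If $c\ge1$ and $n\ge\log_2(NQ)$, the bound is $\Omega((1-\lambda)NK)$. Small average regret thus requires exponentially many local calls in $n$, although polynomially many aggregate calls suffice.

## 4 Proposed Algorithm for Non-convex Losses

A quadratic penalty lets an agent optimize near a common center, which replaces its loss by a Moreau envelope. This view is familiar from personalized federated learning (Dinh et al., 2020). Between two envelopes of slightly different weights lies a smooth function, which a grid of spacing $h$ determines to accuracy about $ch^2$.

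The online difficulty is that a fine grid cannot be refreshed in every round. DIMES describes long intervals finely and short intervals coarsely. These descriptions may lie far below the envelope of the whole past. We therefore include restarted learners that actually attain the lower values.

### 4.1 Proposed Algorithm: DIMES

We first consider a *core game* of $T$ rounds, with shared randomness and two all-to-all exchanges between rounds. Appendix C.3 implements it on the network. Set
$$J=\lfloor\log_2T\rfloor+1,\qquad \mu=16cJ,\qquad w_j=\frac{\mu}{2J-j}\quad(0\le j\le J),\qquad R=\sqrt{nT}.$$
Then $8c\le w_j\le\mu$ and $1/w_j=1/w_{j+1}+1/\mu$.

**Envelopes.** For an interval $I$ of rounds and $u\in\mathcal X$, define
$$e_j(I,u)=\frac1N\sum_i\min_{x\in\mathcal X}\Big\{\sum_{k\in I}f^i_k(x)+|I|\,w_j\|x-u\|^2\Big\}.$$
Draw $\sigma$ once, uniformly from $[-R/\sqrt n,R/\sqrt n]^n$. Let $\nu(x)=\max_{z\in\mathcal X}\sigma^\top z-\sigma^\top x$, which lies in $[0,R]$. Define $\Phi_j(I,u)$ like $e_j(I,u)$, with $\nu(x)$ added inside each minimum. Then
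$$e_j\le\Phi_j\le e_j+R,\qquad \Phi_j(\emptyset,u)=0. \tag{3}$$
One call per agent evaluates $\Phi_j(I,u)$.

**Definition 2.** Let $2^l$ be the largest power of two dividing $t\in\{1,\dots,T\}$, and let $I_t=(t-2^l,t]$. A *sketch with error $Z$* at time $t$ is a function $\Gamma_t$, known to all agents, such that
$$e_l(I_t,u)-Z\le\Gamma_t(u)\le e_{l+1}(I_t,u)+Z\qquad\text{for all }u\in\mathcal X.$$

**Scores.** Given $Z$, set
$$\eta=\frac1{4R},\qquad F=\frac{\ln(J+1)}\eta,\qquad H=J(2Z+R+F),\qquad \theta=\frac1{\eta(H+F)}<1.$$
With $s_j(t)=2^j\lfloor t/2^j\rfloor$ and $S_0=0$, define
$$S_t(u)=S_{t-|I_t|}(u)+\Gamma_t(u)+Z+R+F,$$
$$A_t(u,j)=S_{s_j(t)}(u)+\Phi_j\big((s_j(t),t],u\big),\qquad W_t(u)=\sum_{j=0}^Je^{-\eta A_t(u,j)}.$$
The pair $(u,j)$ represents FTPL around the center $u$, restarted every $2^j$ rounds. Split $\mathcal X$ into $T^n$ equal subcubes, and let $U$ be the set of their centers.

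**Algorithm 1: DIMES in the core game.** For $t=0,\dots,T-1$:

1. Draw $2J$ independent candidates from $U$, with probabilities proportional to $e^{-\theta\eta S_t(u)}$.
2. Use local calls and one exchange to compute $A_t(u,j)$ for every candidate $u$ and every $j$.
3. Accept each candidate independently with probability $\min\{1,e^{-1}(e^{\eta S_t(u)}W_t(u))^\theta\}$. If none is accepted, all agents play $0$ and skip Step 4.
4. Let $u$ be the first accepted candidate. Draw $j$ with probability $e^{-\eta A_t(u,j)}/W_t(u)$, and put $s=s_j(t)$. Agent $i$ plays
$$x^i_{t+1}=\arg\min_{x\in\mathcal X}\Big\{\sum_{k=s+1}^tf^i_k(x)+(t+1-s)w_j\|x-u\|^2-\sigma^\top x\Big\}. \tag{4}$$
5. After round $t+1$, build $\Gamma_{t+1}$ with one exchange, as in Appendix C.2.

**Remark 1.** Dyadic restarts are standard in adaptive online learning (Daniely et al., 2015). Rejection sampling from outdated exponential weights appears, for example, in Bouland et al. (2023). Our sketches use the regularization of Lasry and Lions (1986) and the multilevel sampling method of Heinrich and Sindambiwe (1999). The new ingredient is the increasing sequence of weights $w_j$, which allows any function between two consecutive envelopes to serve as a sketch.

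### 4.2 Near-optimal Regret for DIMES

The first lemma shows that the sketch error enters the regret only polylogarithmically many times, although there are $T$ sketches.

**Lemma 2.** *Suppose the sketches are built independently of $\sigma$ and of the randomness in Steps 1–4. Suppose also that, with probability at least $1-1/T$, they all have error $Z$. Then the expected composite regret of Algorithm 1 is $O\big(N(n^{3/2}J^3\sqrt T+nJ^2Z)\big)$.*

The second lemma constructs sketches by dividing the work among the agents.

**Lemma 3.** *Let $q\ge1$ be an integer and $\Lambda=\log_2(2NqT)$. Sketches satisfying the hypotheses of Lemma 2 with*
$$Z=O\big(\Lambda^{5/2}(1+T\varepsilon(NqT))\big)$$
*can be built with $O(n\Lambda^3qT)$ calls per agent in total.*

**Theorem 2.** *Under Assumptions 1 and 2, for every network and all $n,K,Q,c$,*
$$\mathcal R(K,Q)\le\tilde O\Big(N\big(\sqrt{\Delta K}+K/\sqrt Q+K\varepsilon(NQ)\big)\Big).$$

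Appendix C contains the proofs. Combining the two theorems gives the minimax rate.

**Corollary 1.** *Let $Q\ge K$. Up to factors polynomial in $n$, $\log(2NKQ)$ and $1/(1-\lambda)$,*
$$\frac{\mathcal R(K,Q)}N\asymp\sqrt K+K\cdot\begin{cases}0,&n\le2,\\[2pt] \min\big\{(NQ)^{-1/3},\ \sqrt{c/(NQ)},\ cN^{-1/2}Q^{-2/3}\big\},&n=3,\\[2pt] \min\big\{(NQ)^{-1/n},\ c(NQ)^{-2/n}\big\},&n\ge4.\end{cases}$$

Taking $Q=K$ gives the last two rows of Table 1. For $n\ge4$, the regret per agent depends on the budgets only through their sum $NQ$. Disagreement stops helping once $c$ reaches $(NQ)^{1/n}$. For $n=3$, the hardest instance may instead hide a small bias spread across many agents, which produces the additional regimes.

## 5 Conclusions

With local oracles and $\Theta(K)$ calls per agent, $\tilde O(\sqrt K)$ composite regret extends to dimension two for the weight used by Jiang et al. It extends to dimension four for a constant weight. Neither range can be enlarged, and DIMES attains the optimal exponent in every higher dimension.

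We have not determined the exact dependence on the spectral gap or the full trade-off for $Q<K$. DIMES uses exact oracles and makes its calls in bursts, and we have not optimized its message lengths or its computation outside the oracle.

## Appendix A. Proof of Theorem 1

### A.1 Proof for Lemma 1

Let $d_i=\min\{\|x^i-v_i\|,h\}$. Every well other than $v_i$ is at distance at least $2h\ge h+a$ from $x^i$. Hence
$$f^i(x^i)\ge-h-ay^i_{v_i}+d_i.$$
If $v_i\ne v_j$, then either one of $d_i,d_j$ equals $h$, or $\|x^i-x^j\|\ge2h$. In both cases $(d_i+d_j)/2+c\|x^i-x^j\|^2\ge\psi/2$. Summing with weights $\pi_{ij}$ gives
$$\sum_id_i+c\sum_{i,j}\pi_{ij}\|x^i-x^j\|^2\ge\frac\psi2\sum_{i,j}\pi_{ij}\mathbf 1[v_i\ne v_j]\ge\frac aN\sum_{i,j}\mathbf 1[v_i\ne v_j].$$
The last step applies the spectral inequality $\sum_{i,j}\pi_{ij}(z_i-z_j)^2\ge\frac{1-\lambda}N\sum_{i,j}(z_i-z_j)^2$ to $z_i=\mathbf 1[v_i=v]$ and sums over $v$.

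For all $i,j$ we have $y^i_{v_i}\le y^i_{v_j}+\mathbf 1[v_i\ne v_j]$. Sum over $i$, average over $j$, and combine with the two displays:
$$V(\mathbf x)\ge-Nh-\frac aN\sum_{j}\sum_iy^i_{v_j}=-Nh-aY-\frac{aD}N\big|\{j:v_j=v_*\}\big|.$$
Subtracting $\sum_if^i(v_*)=-Nh-a(Y+D)$ proves the lemma. ∎

### A.2 Proof for Theorem 1

**The first term.** This is the standard random-sign argument. Give all agents the loss $\xi_kn^{-1/2}\mathbf 1^\top x$, with independent uniform signs $\xi_k$. The expected loss of any algorithm is zero, and its penalty is nonnegative. Its expected regret is therefore at least $\frac N2\mathbb E|\sum_k\xi_k|\ge N\sqrt{K/8}$.

**The instance for the second term.** Fix $m\in[1,N]$ and set
$$M=\lceil4000NQ/m\rceil,\quad h=\frac{M^{-1/n}}{17},\quad Y=\lfloor N/2\rfloor,\quad D=\Big\lceil\frac N{2\sqrt m}\Big\rceil,\quad L=\lfloor m/100\rfloor.$$
Then $Y+D\le N$ and $D\le N/\sqrt m$.

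A ball of radius $4h$ has volume at most $(2\pi e/n)^{n/2}(4h)^n\le(17h)^n\operatorname{vol}(\mathcal X)$. A maximal $4h$-separated subset of $\mathcal X$ thus has at least $M$ points, so $\mathcal W$ exists.

In the *null instance*, the columns of $y$ are independent and uniform among binary vectors with $Y$ ones. In the *planted instance*, one uniformly chosen column $v_*$ instead has $Y+D$ ones. The losses are given by (2).

**Simulating a call by probes.** A call by agent $i$ minimizes $\alpha f^i+r$ for some real $\alpha$. Cover $\mathcal X$ by its intersections with the closed balls of radius $2h$ around the wells, together with the complement of the open balls. On the ball around $v$, the objective depends on $y$ only through $y^i_v$. On the complement it does not depend on $y$.

For each $v$ and $b\in\{0,1\}$, compute the pair (minimum value, first minimizer) on the ball around $v$ under the hypothesis $y^i_v=b$. Compute this pair also on the complement. Discard pairs with infinite value, and scan the others in lexicographic order:

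- At the pair for $(v,b)$, *probe* the entry $y^i_v$ if it has never been read, and stop if $y^i_v=b$.
- At the pair for the complement, stop.

The pair at which the scan stops is exactly the oracle's answer.

The unread entries of a column are exchangeable given the history. We may therefore generate the run by giving each column a uniformly shuffled list of its bits, and answering successive probes of that column from the list.

**Few columns are probed often.** Consider the null run. Call a probe *early* if it is among the first $L+1$ probes of its column. We have $Y/N\in[1/3,1/2]$ and $L\le N/100$. So an early probe returns each bit with conditional probability at least $1/4$, and it ends its call with at least this probability.

The expected number of early probes is thus at most $4$ per call and $4NQ$ in total. The expected number of columns probed more than $L$ times is at most
$$\frac{4NQ}{L+1}\le\frac{400NQ}m\le\frac M{10}. \tag{5}$$

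**Coupling.** Compare the first $L$ bits of a planted list and a null list. After a common history of length $k<L$, their probabilities of a one differ by $D/(N-k)$, and the null probability lies in $[1/4,3/4]$. Bernoulli laws satisfy $\mathrm{KL}(p'\|p)\le(p'-p)^2/(p(1-p))$. By the chain rule, the divergence between the two prefixes is at most
$$L\cdot\frac{16}3\Big(\frac D{0.99N}\Big)^2<0.08.$$
By Pinsker's inequality, their total variation distance is at most $1/5$.

Choose $v_*$ independently of the null run. Let the planted run use the same internal randomness and the same lists outside $v_*$. Couple the two lists at $v_*$ so that their first $L$ bits agree with probability at least $4/5$. If they agree and the null run probes $v_*$ at most $L$ times, the runs coincide. By (5), they differ with probability at most $1/5+1/10$.

Break ties between nearest wells by a fixed rule. In the null run, the well nearest to $x^i_k$ equals $v_*$ with probability $1/M$. In the planted run, this probability is therefore at most $3/10+1/M\le1/2$. Lemma 1 gives
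$$\mathbb E[\text{SC-regret}_K]\ge\frac{KaD}2\ge\frac{(1-\lambda)NK\psi}{8\sqrt m}.$$
Some fixed table attains at least this average. Since $M\le4001NQ/m$, the quantity $\psi$ is at least an absolute constant times $\varphi(NQ/m)$. Maximizing over $m$ and taking the larger of the two lower bounds proves the theorem. ∎

## Appendix B. Analysis for DIMES

We need three auxiliary lemmas. The first shows that the sketches give a good proposal distribution and that restarts do not increase the total weight. Write
$$A_t^+(u,j)=S_{s_j(t)}(u)+\Phi_j\big((s_j(t),t+1],u\big).$$

**Lemma 4.** *If all sketches have error $Z$, then for every $u$ and $0\le t<T$:*

*(a) $1\le(e^{\eta S_t(u)}W_t(u))^\theta\le e$;*

*(b) $W_{t+1}(u)\le\sum_je^{-\eta A^+_t(u,j)}$.*

*Proof.* (a) Unroll the recursion for $S_t$ down to $s_j(t)$. This partitions $(s_j(t),t]$ into at most $J$ sketched intervals, each of length $2^l$ for some $l<j$. On such an interval $I$, the sketch is at most $e_{l+1}(I,u)+Z\le e_j(I,u)+Z$. A sum of minima is at most the minimum of the sum, so
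$$S_t(u)\le S_{s_j(t)}(u)+e_j\big((s_j(t),t],u\big)+H\le A_t(u,j)+H.$$
Also $A_t(u,0)=S_t(u)$. Hence $1\le e^{\eta S_t(u)}W_t(u)\le(J+1)e^{\eta H}=e^{1/\theta}$.

(b) Let $2^d=|I_{t+1}|$, so $d<J$. For $j>d$ we have $s_j(t+1)=s_j(t)$, and thus $A_{t+1}(u,j)=A_t^+(u,j)$.

For $j\le d$ we have $s_j(t+1)=t+1$. Since $s_d(t)=t+1-2^d$, Definition 2 and (3) give
$$A_{t+1}(u,j)=S_{t+1}(u)\ge A_t^+(u,d)+F.$$
As $(d+1)e^{-\eta F}\le1$, these $d+1$ terms together contribute at most $e^{-\eta A_t^+(u,d)}$. ∎

The next lemma is a bounded-noise version of the stability bound of Suggala and Netrapalli (2020).

**Lemma 5.** *Let $G$ be continuous and $f$ be 1-Lipschitz on $\mathcal X$, neither depending on $\sigma$. Let $x$ minimize $G-\sigma^\top(\cdot)$, and let $x'$ minimize $G+f-\sigma^\top(\cdot)$. Then $\mathbb E_\sigma\|x-x'\|\le2n^2/R$.*

*Proof.* The function $\chi(\sigma)=\min_z\{G(z)-\sigma^\top z\}$ is concave on $\mathbb R^n$. Put $d=\|x-x'\|$ and $\tau=2\sqrt n$. Optimality of $x'$ gives $G(x')-\sigma^\top x'\le\chi(\sigma)+d$.

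Some signed coordinate vector $\mathbf b$ satisfies $\tau\mathbf b^\top(x'-x)\ge2d$. Testing the two minima below at $x'$ and $x$ gives
$$\chi(\sigma+\tau\mathbf b)\le\chi(\sigma)+d-\tau\mathbf b^\top x',\qquad \chi(\sigma-\tau\mathbf b)\le\chi(\sigma)+\tau\mathbf b^\top x.$$
Adding these, and writing $\mathbf b_1,\dots,\mathbf b_n$ for the coordinate vectors,
$$d\le\sum_{l=1}^n\big[2\chi(\sigma)-\chi(\sigma+\tau\mathbf b_l)-\chi(\sigma-\tau\mathbf b_l)\big],$$
because every summand is nonnegative by concavity.

On a line parallel to $\mathbf b_l$, the slopes of $\chi$ lie in $[-n^{-1/2},0]$. The integral of the $l$-th summand along the line equals $\tau^2$ times the total decrease in slope, so it is at most $4\sqrt n$. The density of $\sigma_l$ is at most $\sqrt n/(2R)$. Each summand thus has expectation at most $2n/R$. ∎

For the last lemma, let $\mathsf M_wf(u)=\min_{x\in\mathcal X}\{f(x)+w\|x-u\|^2\}$ and $\omega(h)=\min\{h,\mu h^2\}$. The function $g$ below is the Lasry–Lions regularization, restricted to $\mathcal X$.

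**Lemma 6.** *Let $f$ be 1-Lipschitz, and let $w=w_l$ and $w'=w_{l+1}$. On $\mathcal X$, define*
$$g(u)=\max_{v\in\mathcal X}\{\mathsf M_wf(v)-\mu\|v-u\|^2\}.$$

*(a) We have $\mathsf M_wf\le g\le\mathsf M_{w'}f$, and any two values of $g$ differ by at most $\omega(1)$.*

*(b) If a random point $\xi\in\mathcal X$ has mean $u$ and $\|\xi-u\|\le h$, then $|\mathbb Eg(\xi)-g(u)|\le\omega(h)$.*

*(c) A value $g(u)$ can be computed to within $1/T$ using $O(n\log(2T))$ oracle calls for $f$.*

*Proof.* First, $\mathsf M_w$ preserves the 1-Lipschitz property for every positive weight. To see this, let $x$ be a minimizer for $u$, and let $x'$ be the projection of $x+u'-u$ onto $\mathcal X$. Then $\|x'-u'\|\le\|x-u\|$ and $\|x'-x\|\le\|u'-u\|$, so $\mathsf M_wf(u')\le\mathsf M_wf(u)+\|u'-u\|$. It follows that $g=-\mathsf M_\mu(-\mathsf M_wf)$ is 1-Lipschitz.

Since $1/w=1/w'+1/\mu$, the Cauchy–Schwarz inequality gives
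$$w\|\alpha+\beta\|^2\le w'\|\alpha\|^2+\mu\|\beta\|^2\qquad(\alpha,\beta\in\mathbb R^n). \tag{6}$$

(a) The lower bound follows by taking $v=u$. The upper bound follows from (6) with $\alpha=x-u$ and $\beta=u-v$. In particular, $\min f\le g\le\min f+\mu$. Together with the Lipschitz property, this bounds the differences by $\omega(1)$.

(b) The function $g+\mu\|\cdot\|^2$ is a maximum of affine functions, so it is convex. Next,
$$g(u)-w'\|u\|^2=\max_{v\in\mathcal X}\Big\{\big[\mathsf M_wf(v)-w\|v\|^2\big]-\big[w'\|u\|^2+\mu\|v-u\|^2-w\|v\|^2\big]\Big\}.$$
The first bracket is a minimum of affine functions. The second is a positive semidefinite quadratic form in $(u,v)$ by (6). The expression is thus jointly concave, so its maximum over $v$ is concave in $u$. Jensen's inequality in both directions gives the bound $\mu h^2$. The Lipschitz property gives the bound $h$.

(c) The objective defining $g(u)$ is a minimum of concave quadratics in $v$, because $w\le\mu$. One call returns its value and an active quadratic, and hence a supergradient. Comparison with $v=u$ shows that every maximizer lies in the convex body $\{v\in\mathcal X:\|v-u\|\le1/\mu\}$. On this body the objective varies by at most $2$.

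For a continuous concave function that varies by at most $2$ on a convex body in $\mathbb R^n$, the center-of-gravity method has error at most $2(1-1/e)^{k/n}$ after $k$ value and supergradient queries (Bubeck, 2015, Theorem 2.1). This proves (c). ∎

## Appendix C. Proof of Theorem 2

### C.1 Proof for Lemma 2

Subtract $f^i_k(0)$ from each loss, and the corresponding constant from each sketch. This changes neither the decisions nor the regret, so we assume $f^i_k(0)=0$ and $|f^i_k|\le1$. Condition on the sketches, and suppose first that they all have error $Z$.

**Sampling.** By Lemma 4(a), each candidate is accepted with probability at least $1/e$. All are rejected with probability at most $(1-1/e)^{2J}\le1/T$. Given $\sigma$ and that some candidate is accepted, the pair $(u,j)$ has the law
$$p_t(u,j)=\frac{W_t(u)^\theta}{\Omega_t}\cdot\frac{e^{-\eta A_t(u,j)}}{W_t(u)},\qquad\Omega_t=\sum_{u\in U}W_t(u)^\theta.$$
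Playing $0$ has composite loss zero, and every composite loss is at least $-N$. So rejections add at most $N$ to the total expected loss, compared with always sampling from $p_t$.

**One round.** Fix $t,u,j$ and $s=s_j(t)$. Let $x^i$ be the minimizer in (4), and let $\tilde x^i$ be the minimizer after $f^i_{t+1}$ is added to that objective. Put
$$a_t=\frac1N\sum_if^i_{t+1}(\tilde x^i),\qquad b_t=\frac{w_j}N\sum_i\|x^i-u\|^2,\qquad d_t=\frac1N\sum_i\|x^i-\tilde x^i\|.$$
These are functions of $(u,j,\sigma)$, and $|a_t|\le1$. Comparing $x^i$ with $u$ in (4) gives $(t+1-s)w_j\|x^i-u\|^2\le t-s+R$. Hence $0\le b_t\le R$.

The disagreement penalty is at most $4c\sum_i\|x^i-u\|^2$, and $w_j\ge8c$. Therefore
$$V_{t+1}(\mathbf x)/N\le a_t+b_t/2+d_t. \tag{7}$$

Let $G^i$ be the objective in (4), with $\nu(x)$ in place of $-\sigma^\top x$. Agent $i$'s term in $\Phi_j((s,t+1],u)$ is
$$G^i(\tilde x^i)+f^i_{t+1}(\tilde x^i)\ge G^i(x^i)+f^i_{t+1}(\tilde x^i).$$
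Its term in $\Phi_j((s,t],u)$ is at most $G^i(x^i)-w_j\|x^i-u\|^2$. Averaging over $i$ gives
$$A_t^+(u,j)-A_t(u,j)\ge a_t+b_t. \tag{8}$$

**The potential.** Using $e^{-z}\le1-z+z^2$ for $z\ge-1$, together with $\eta b_t\le1/4$, we obtain
$$e^{-\eta(a_t+b_t)}\le1-\eta(a_t+b_t/2)+2\eta^2.$$
Lemma 4(b), inequality (8) and the concavity of $z\mapsto z^\theta$ now yield
$$\frac{\Omega_{t+1}}{\Omega_t}\le\big(\mathbb E_{p_t}e^{-\eta(a_t+b_t)}\big)^\theta\le\exp\big(-\theta\eta\,\mathbb E_{p_t}[a_t+b_t/2]+2\theta\eta^2\big).$$

Let $L_*=\min_x\frac1N\sum_{k,i}f^i_k(x)$. Some $u\in U$ lies within $1/(2T)$ of a minimizer. Since $s_J(T)=0$, this center has $A_T(u,J)\le L_*+\frac12+R$. We also have $\Omega_T\ge e^{-\theta\eta A_T(u,J)}$ and $\Omega_0=T^n(J+1)^\theta$. Taking logarithms and summing gives, for every $\sigma$,
$$\sum_{t<T}\mathbb E_{p_t}[a_t+b_t/2]\le L_*+\tfrac12+R+F+(H+F)\,n\ln T+2\eta T. \tag{9}$$

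**Stability.** The law $p_t$ depends on $\sigma$, so Lemma 5 does not apply directly. Let $p_t^0$ be the law obtained by setting $\sigma=0$. By (3), each score exceeds its value at $\sigma=0$ by an amount in $[0,R]$. Each of the two factors in $p_t$ therefore changes by a factor of at most $e^{\eta R}=e^{1/4}$, and so $p_t\le2p^0_t$. Since $d_t\ge0$, Lemma 5 gives
$$\mathbb E_\sigma\mathbb E_{p_t}d_t\le2\,\mathbb E_{p^0_t}\mathbb E_\sigma d_t\le4n^2/R. \tag{10}$$

Combining (7), (9) and (10) with the cost of rejections bounds the expected regret per agent by $O(n^{3/2}J^3\sqrt T+nJ^2Z)$.

Finally, $b_t\le R$ holds whatever the sketches are. The regret per agent is thus always at most $T(1+R/2)$, and the event that some sketch fails contributes at most $1+R/2$. ∎

### C.2 Proof for Lemma 3

Fix $t$, and let $\ell=2^l=|I_t|$ and $P=Nq\ell$. Apply Lemma 6 to $\ell^{-1}\sum_{k\in I_t}f^i_k$ to obtain $g_i$, and put $\bar g=\frac1N\sum_ig_i$. Then
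$$e_l(I_t,\cdot)\le\ell\bar g\le e_{l+1}(I_t,\cdot).$$
It suffices to approximate $\bar g$ uniformly and multiply the result by $\ell$.

**Grids.** Let $\mathcal G_{-1}=\{0\}$. For $k\ge0$, let $\mathcal G_k$ consist of the $(2^k+1)^n$ points of $\mathcal X$ whose coordinates are multiples of $2^{-k}n^{-1/2}$.

For $k\ge1$ and $z\in\mathcal G_k\setminus\mathcal G_{k-1}$, round all coordinates of $z$ down and up to obtain $z^-,z^+\in\mathcal G_{k-1}$. Their midpoint is $z$, and $\|z^\pm-z\|\le2^{-k}$. For $k=0$, take $z^\pm=0$. By Lemma 6(a) and (b), the quantity
$$\delta_i(z)=g_i(z)-\tfrac12\big(g_i(z^-)+g_i(z^+)\big)$$
satisfies $|\delta_i(z)|\le\omega(2^{-k})$.

**Construction.** Let $k_*\ge-1$ be the largest index with $|\mathcal G_{k_*}|\le P$. There are $O(\Lambda)$ levels up to $k_*$. Every agent first evaluates $g_i(0)$.

For $0\le k\le k_*$, set $m_k=\min\{N,\lfloor P/|\mathcal G_k|\rfloor\}$. Arrange the agents in a fresh uniformly random order. Going through this order cyclically, assign each new point of $\mathcal G_k$ to the next $m_k$ agents. Each point receives a uniformly random set of $m_k$ agents, and each agent receives at most $q\ell$ points.

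The agents compute their values $\delta_i(z)$ by Lemma 6(c) and share everything in one exchange. Let $\hat g(0)$ be the average of the reported values $g_i(0)$. Define recursively
$$\hat g(z)=\tfrac12\big(\hat g(z^-)+\hat g(z^+)\big)+\text{the average of the reported }\delta_i(z).$$
Extend $\hat g$ from $\mathcal G_{k_*}$ by multilinear interpolation, or as a constant if $k_*=-1$. Set $\Gamma_t=\ell\hat g$.

This sketch costs each agent $O(n\Lambda^2q\ell)$ calls. Since $\sum_{t\le T}|I_t|\le JT\le\Lambda T$, the total is $O(n\Lambda^3qT)$.

**Error.** We use the bound
$$\omega(3M^{-1/n})\le144J\varphi(M). \tag{11}$$
A level with $m_k=N$ has no sampling error. At any other level, $m=P/|\mathcal G_k|$ lies in $[1,N)$. Moreover, $m_k\ge m/2$ and $2^{-k}\le2(P/m)^{-1/n}$.

By Hoeffding (1963), the mean of $m_k$ samples drawn without replacement from numbers in $[-b,b]$ deviates from the population mean by more than $b\sqrt{2x/m_k}$ with probability at most $2e^{-x}$. Take $x=\ln(2PT^2)$ and a union bound over at most $P$ points. With probability at least $1-T^{-2}$, every sampling error is
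$$O\big(\Lambda^{3/2}\varphi(P/m)/\sqrt m\big)=O\big(\Lambda^{3/2}\varepsilon(P)\big).$$
Inexact evaluation adds at most $2/T$ per level. The recursion averages the errors at $z^\pm$, so the maximum errors of the levels add.

If $k_*\ge0$, maximality of $k_*$ gives $2^{-k_*}\le3P^{-1/n}$. Multilinear interpolation at $u$ is an expectation over cell corners with mean $u$. By Lemma 6(b) and (11), it adds error at most $144J\varphi(P)\le144J\varepsilon(P)$. If $k_*=-1$, then $1<2P^{-1/n}$, and Lemma 6(a) gives the same bound. Thus
$$\ell\,\|\hat g-\bar g\|_\infty=O\big(\Lambda^{5/2}\ell\,\varepsilon(Nq\ell)+\Lambda\big).$$

For $n\ge2$, definition (1) shows that $\ell\,\varepsilon(Nq\ell)$ is nondecreasing in $\ell$. For $n=1$, it is at most $1$. In both cases it is at most $1+T\varepsilon(NqT)$. A union bound over the $T$ sketches finishes the proof. ∎

### C.3 Proof for Theorem 2

Steps 1–4 use at most $2J^2+1$ calls per agent and round. By Lemma 3, there is $\gamma=O(n\log^3(2NKQ))$, with $\gamma\ge1$, such that two copies of Algorithm 1 use at most $\gamma qT$ calls per agent whenever $qT\le Q$.

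Let $Q'=\lfloor Q/\gamma\rfloor$. If $Q'=0$ or $\Delta>K$, all agents play $0$ throughout. The regret is then at most $NK$, which is within the claimed bound. Otherwise set
$$T=\min\{Q',\lceil K/\Delta\rceil\},\qquad q=\lfloor Q'/T\rfloor,\qquad B=\lceil4K/T\rceil.$$
Then $B\ge2\Delta$, $BT\le5K$ and $Q/(4\gamma)\le qT\le Q/\gamma$. In particular, the budget is respected.

Divide time into blocks of $B$ rounds. During an initial block, everyone plays $0$ while one agent broadcasts a random seed. Then assign the blocks alternately to two copies of Algorithm 1, following the interleaving idea of Weinberger and Ordentlich (2002). A copy holds its decisions fixed during each of its blocks and treats the block's average losses as one round of the core game. The other copy's block lasts at least $2\Delta$ rounds, which suffices for both all-to-all exchanges.

Pad the horizon with zero losses until each copy has $T$ rounds. Padding can only increase the composite regret. The initial block costs at most $NB$. By Lemmas 2 and 3, the expected regret is at most
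$$NB+\tilde O\big(NB(\sqrt T+T\varepsilon(NqT))\big)=\tilde O\big(NK(T^{-1/2}+\varepsilon(NqT))\big).$$
Finally, $T^{-1/2}\le\sqrt{\Delta/K}+\sqrt{2\gamma/Q}$, and (1) gives $\varepsilon(NqT)\le(4\gamma)^2\varepsilon(NQ)$. ∎

### C.4 Proof for Corollary 1

Every entry of $((I+\Pi)/2)^k$ is at least $1/N-((1+\lambda)/2)^k$. Hence $\Delta\le1+2\ln N/(1-\lambda)$. Since $K/\sqrt Q\le\sqrt K$, Theorems 1 and 2 match up to the stated factors.

It remains to evaluate, for $P=NQ$,
$$\varepsilon(P)=\max_{1\le m\le N}\min\big\{m^{1/n-1/2}P^{-1/n},\ c\,m^{2/n-1/2}P^{-2/n}\big\}.$$

- For $n\le2$, the first term is at most $Q^{-1/2}\le K^{-1/2}$, so $K\varepsilon(P)\le\sqrt K$.
- For $n\ge4$, both terms are nonincreasing in $m$, so the maximum is at $m=1$.
- For $n=3$, the first term decreases, the second increases, and their geometric mean is $\sqrt{c/P}$. The maximum is therefore the smallest of the first term at $m=1$, this geometric mean, and the second term at $m=N$. ∎
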